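\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

\title{Universal Translation Invariant Kernels, Analytic Discs\\ and the Blaschke Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A translation invariant kernel on $\R^d$ embeds all finite signed measures injectively exactly when its spectrum is the whole space. For universality on every compact set, called \emph{cc-universality}, a characterization has been available only for $d=1$, through the Beurling--Malliavin theorem.

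In this paper, we give a characterization for every dimension and every spectrum. The kernel is cc-universal if and only if the Herglotz transform of some finite $\R^d$-valued measure on the circle lies in no analytic hypersurface and meets the spectrum on a set that violates the Blaschke condition. Discs of other Hardy classes decide injectivity on sub-Gaussian and other light-tailed measures. Discs also determine the approximation error of the kernel and its radius of universality up to a factor $d$, which is optimal for the radius. The underlying theorem describes the uniqueness sets of H\"ormander algebras on convex domains of $\C^d$.
\end{abstract}

\section{Introduction}

A kernel method can learn an arbitrary continuous target only if its reproducing kernel Hilbert space (RKHS) is large enough. \citet{St01} called a kernel on a compact space universal (here, \emph{c-universal}) if its RKHS is dense in the continuous functions. \citet{MXZ06} asked for this on every compact subset of the input space (here, \emph{cc-universal}). \citet{SFL10} showed that these notions amount to injectivity of the embedding
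\begin{equation}\label{eq:emb}
\mu\mapsto\int k(\cdot,x)\,d\mu(x)
\end{equation}
on suitable classes of signed measures. For cc-universality, the class consists of the measures with compact support.

Their principal examples are the translation invariant kernels,
\begin{equation}\label{eq:k}
k(x,y)=\int_{\R^d}e^{-i(x-y)^T\omega}\,d\Lambda(\omega),
\end{equation}
with \emph{spectrum} $S:=\supp(\Lambda)$. On all finite measures, \eqref{eq:emb} is injective if and only if $S=\R^d$. For cc-universality, they proved that $S^\circ\ne\emptyset$ is sufficient and left necessity open \citep[Proposition 11, Remark 12]{SFL10}. The difficulty they identified is to construct an entire function of exponential type with prescribed zeros.

Interior points are not necessary. For $d=1$, \citet{WZ13} observed that the theorem of \citet{BM67} gives a full answer: $S$ must have a finite accumulation point or infinite Beurling--Malliavin density. For $d\ge2$, we know of no necessary and sufficient condition that goes beyond restating injectivity. The recent multivariate Beurling--Malliavin theorems \citep{Co23,Va23,Be25} prescribe the decay of a Fourier transform, not its zeros, and \citet{BFLT26} treat specially constructed frequency sets. In fact, no notion of density can work for $d\ge2$ (see Example~\ref{ex:power} and Remark~\ref{rem:main}(b)). The next two subsections describe the condition that does.

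\subsection{Contribution 1: A single analytic disc decides universality}

Let $\beta$ be a finite $\R^d$-valued measure on the unit circle and $a\in\R^d$. The \emph{Herglotz transform}
\begin{equation}\label{eq:herglotz}
\varphi(\zeta)=a+i\int\frac{\tau+\zeta}{\tau-\zeta}\,d\beta(\tau)
\end{equation}
maps the unit disc holomorphically into $\C^d$. Theorem~\ref{thm:main} states that $k$ is cc-universal if and only if some such $\varphi$, whose range lies in no analytic hypersurface, satisfies
\begin{equation}\label{eq:rich}
\sum_{\zeta\,:\,\varphi(\zeta)\in S}(1-|\zeta|)=\infty .
\end{equation}
Nothing is assumed about $S$. Sufficiency follows from Jensen's formula. The substance is necessity: whenever a kernel is cc-universal, the one-variable Blaschke condition along one curve proves it. The same holds for the classes between compactly supported and finite measures, as shown in Table~\ref{tab}.

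\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Class of measures & \eqref{eq:emb} is injective if and only if & Reference\\
\hline
compact support & there is a disc with $\im\varphi\in h^1$ & Theorem~\ref{thm:main}\\
tails $e^{-\epsilon|x|^q}$, $q>1$ & there is a disc with $\im\varphi\in h^{q/(q-1)}$ & Theorem~\ref{thm:main}\\
tails $e^{-\epsilon|x|}$ & there are discs with $\sup|\im\varphi|\to0$ & Proposition~\ref{pro:exp}\\
all finite measures & $S=\R^d$ & known\\
\hline
\end{tabular}
\caption{Summary of results. Each disc must satisfy \eqref{eq:rich} and lie in no analytic hypersurface. Here $h^r$ is the harmonic Hardy class.}\label{tab}
\end{table}

\subsection{Contribution 2: Approximation error and the radius of universality}

Discs also measure how well an arbitrary, possibly finite, spectrum approximates a sinusoid on a convex set. Theorem~\ref{thm:error} bounds this error from both sides by one extremal quantity. As a consequence, discs determine how far a convex body can be dilated before $k$ ceases to be c-universal on it. The answer is exact for $d=1$ and holds within the optimal factor $d$ in general. We also show that cc-universality survives random pruning of the spectrum under arbitrary dependence, and we characterize universal power series kernels on the positive orthant.

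Several ideas in the proofs come from earlier work. In one variable, \citet{Kh94} and \citet{Ko96} studied the Beurling--Malliavin theorems through extremal subharmonic functions and duality. Disc formulas for plurisubharmonic envelopes, including envelopes with poles, are due to \citet{Po93} and \citet{LS98}. We use the iteration of \citet{Ed85} and the substitution $\zeta\mapsto\zeta^n$ of \citet{BS92} and \citet{Po93}. The passage from poles to zeros, with its factor $d$, is the method of \citet{Bo70} and \citet{Sk77}. Discs with dense range appear in \citet{FW05}. What we add is a gluing scheme that keeps exact incidences with an arbitrary set and works on any small portion of the boundary. It turns infinitely many extremal problems into one disc of finite cost that satisfies \eqref{eq:rich}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:uniq} treats uniqueness sets, and Section~\ref{sec:kernels} treats kernels. A standard Fourier lemma is in Appendix A.

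\section{Definitions \& Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\R^d$. The open unit disc is $\D$, the unit circle is $\T$, and $m$ is normalized arc length on $\T$. Integrals over open subsets of $\C^d$ are with respect to volume.

\medskip\noindent\textbf{Measures:} For $1\le q<\infty$, $M_q$ is the space of finite signed Borel measures on $\R^d$ with $\int e^{\epsilon|x|^q}d|\mu|<\infty$ for some $\epsilon>0$. $M_\infty$ is the space of those with compact support. The exponent conjugate to $q$ is $q'$. We put $\hat\mu(z):=\int e^{-iz^Tx}d\mu(x)$ wherever the integral converges.

\medskip\noindent\textbf{Kernels:} In \eqref{eq:k}, $\Lambda$ is a finite, nonnegative, symmetric measure, so $S=-S$. We use the following facts from \citet[Theorem 6 and the proof of Proposition 11]{SFL10}. The kernel is c-universal on a compact set $K$ if and only if \eqref{eq:emb} is injective on the measures carried by $K$. It is cc-universal if and only if \eqref{eq:emb} is injective on $M_\infty$. The squared norm of the embedding of $\mu$ is $\int|\hat\mu|^2d\Lambda$, so
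\begin{equation}\label{eq:null}
\int k(\cdot,x)\,d\mu(x)=0\quad\Longleftrightarrow\quad \hat\mu=0\text{ on }S .
\end{equation}
Since $S=-S$, a complex measure satisfies $\hat\mu=0$ on $S$ exactly when its real and imaginary parts do.

\medskip\noindent\textbf{Discs:} Let $\Omega\subset\C^d$ be open and convex. A \emph{disc} in $\Omega$ is a holomorphic map $\varphi:\D\to\Omega$, and $\varphi(0)$ is its \emph{center}. The disc is
\begin{itemize}
\item \emph{nondegenerate} if $f\circ\varphi\not\equiv0$ for every holomorphic $f\not\equiv0$ on $\Omega$;
\item \emph{$S$-rich}, for a set $S\subset\Omega$, if \eqref{eq:rich} holds;
\item \emph{$p$-bounded}, for a function $p\ge0$, if $\sup_{r<1}\int_\T p(\varphi(r\zeta))\,dm(\zeta)<\infty$.
\end{itemize}
A disc with dense range is nondegenerate. The zeros of a nonzero function of the Nevanlinna class satisfy the Blaschke condition \citep[Chapter II]{Ga81}. Hence, for an $S$-rich, $p$-bounded disc and holomorphic $f$,
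\begin{equation}\label{eq:nev}
|f|\le Ce^{Ap}\text{ on }\Omega,\quad f=0\text{ on }S\qquad\Longrightarrow\qquad f\circ\varphi\equiv0 .
\end{equation}

\medskip\noindent\textbf{Marked discs:} A \emph{marked disc} is a pair $(\varphi,Z)$, where $\varphi$ is holomorphic near $\overline\D$, $\varphi(\overline\D)\subset\Omega$, and $Z\subset\D\setminus\{0\}$ is finite. Its \emph{law} is the image measure $\varphi_*m$, and its \emph{count} is
\[
N(\varphi,Z):=\sum_{\zeta\in Z,\ \varphi(\zeta)\in S}\log\frac1{|\zeta|}.
\]
We say $(\varphi',Z')$ \emph{extends} $(\varphi,Z)$ if $Z\subset Z'$, $\varphi'=\varphi$ on $Z\cup\{0\}$, and $|\zeta|>1/2$ on $Z'\setminus Z$. This relation is transitive.

\medskip\noindent\textbf{Plurisubharmonic (psh) functions:} An upper semicontinuous $u:\Omega\to[-\infty,\infty)$ is psh if $u(z)\le\int u(z+\tau v)\,dm(\tau)$ whenever $z+\overline\D v\subset\Omega$. We allow $u\equiv-\infty$.

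\section{Characterization of Uniqueness Sets}\label{sec:uniq}

In this section, $\Omega\subset\C^d$ is open and convex, and $S\subset\Omega$ is arbitrary. We introduce a game that rewards moves along complex lines through points of $S$. Lemma~\ref{lem:value} bounds its value by a psh function with poles on $S$. Lemma~\ref{lem:disc} shows that discs can imitate every play. The two are combined in Theorem~\ref{thm:uniq}.

\subsection{Plays and their value}

\begin{definition}[Moves and plays]
A \emph{move} is a triple $M=(O,c,R)$, with $O$ an open ball, $c\in\C^d$ and $R\ge1$, such that the compact set
\[
L_M:=\{z+R\tau(z-c):z\in\overline O,\ |\tau|\le1\}
\]
lies in $\Omega$. Its \emph{reward} is $\gamma_M:=\log R$ if $c\in S$, and $\gamma_M:=0$ otherwise. For $z\in O$, put
\[
P_Mf(z):=\int_\T f\big(z+R\tau(z-c)\big)\,dm(\tau).
\]
Let $\nu$ be a probability measure with compact support in $\Omega$, and let $0\le\sigma\le\nu$ be concentrated on $O$. The \emph{step} $(M,\sigma)$ earns $\gamma_M\sigma(O)$ and replaces $\nu$ by the probability measure $\nu'$ given by
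\[
\int f\,d\nu'=\int f\,d\nu+\int(P_Mf-f)\,d\sigma .
\]
A \emph{play} is a finite sequence of steps. It earns the sum of their earnings.
\end{definition}

Plays can be mixed. Suppose two plays lead from $\nu$ to $\nu_1$ and $\nu_2$ and earn $G_1$ and $G_2$. Let $t_1,t_2\ge0$ with $t_1+t_2\le1$. Multiply every $\sigma$ of the $l$-th play by $t_l$, and run the two plays in succession. The result is a play
\begin{equation}\label{eq:mix}
\text{from }\nu\text{ to }(1-t_1-t_2)\nu+t_1\nu_1+t_2\nu_2,\text{ earning }t_1G_1+t_2G_2 .
\end{equation}

\begin{lemma}\label{lem:value}
For every continuous $w:\Omega\to\R$, there is a psh function $u\le w$ with the following properties.
\begin{itemize}
\item[(a)] For all $s$ in a dense subset of $S$, $u(z)\le\log|z-s|+O(1)$ as $z\to s$.
\item[(b)] For every probability measure $\nu$ with compact support in $\Omega$ and every $t>\int u\,d\nu$, some play leads from $\nu$ to a measure $\nu'$ and earns $G$, where $\int w\,d\nu'-G<t$.
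\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma\subset\C^d$ be countable and dense, with $\Gamma\cap S$ dense in $S$. Consider the moves in which $O$ has rational center and radius, $c\in\Gamma$, and $R$ is rational. List them as $M_n=(O_n,c_n,R_n)$ so that each occurs infinitely often. Put $u_0:=w$ and
\begin{equation}\label{eq:rec}
u_n:=\min\{u_{n-1},\,P_{M_n}u_{n-1}-\gamma_{M_n}\}\ \text{ on }O_n,\qquad u_n:=u_{n-1}\ \text{ elsewhere}.
\end{equation}
By induction, $u_n$ is bounded on compact sets. It is upper semicontinuous, by Fatou's lemma and because $O_n$ is open. Therefore the decreasing limit $u:=\lim u_n$ is upper semicontinuous. By monotone convergence, every listed move satisfies
\begin{equation}\label{eq:sub}
u\le P_Mu-\gamma_M\quad\text{on }O .
\end{equation}

Suppose $z+\overline\D v\subset\Omega$. For $c\in\Gamma$ near $z-v$, there is a listed move $(O,c,1)$ with $z\in O$. Thus $u(z)\le\int u(z+\tau(z-c))\,dm(\tau)$. Letting $c\to z-v$, Fatou's lemma and upper semicontinuity show that $u$ is psh.

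$(a)$ Let $s\in\Gamma\cap S$, and let the ball of radius $4r$ about $s$ lie in $\Omega$. For $0<|z-s|<r$, choose a rational $R$ with $r\le R|z-s|\le2r$. There is a listed move $(O,s,R)$ with $z\in O$, and \eqref{eq:sub} gives
\[
u(z)\le\max_{|z'-s|\le3r}w(z')+\log\frac{|z-s|}{r}.
\]

$(b)$ Starting from any $\nu$, take the step $(M_n,\sigma)$ in which $\sigma$ is the restriction of $\nu$ to $\{u_n<u_{n-1}\}$. It leads to a measure $\tilde\nu$ with $\int u_{n-1}\,d\tilde\nu-\gamma_{M_n}\sigma(O_n)=\int u_n\,d\nu$. Continue in the same way with $M_{n-1},\dots,M_1$. This gives a play with $\int w\,d\nu'-G=\int u_n\,d\nu$, and the right side decreases to $\int u\,d\nu$.
\end{proof}

\subsection{From plays to discs}

For $d\ge2$, an arbitrarily small perturbation of a curve can destroy its incidence with a point. We avoid this by multiplying $\varphi-c$ by a scalar function, whose zeros are then exact incidences with $c$.

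\begin{lemma}\label{lem:disc}
Let $(\varphi_0,Z_0)$ be a marked disc. Suppose a play leads from its law to $\nu'$ and earns $G$. Let $\epsilon>0$, $r<1$, and let $f_1,f_2$ be continuous on $\Omega$. Then there is an extension $(\varphi,Z)$ of $(\varphi_0,Z_0)$ such that
\[
\max_{|\zeta|\le r}|\varphi-\varphi_0|<\epsilon,\qquad
N(\varphi,Z)>N(\varphi_0,Z_0)+G-\epsilon,\qquad
\Big|\int f_l\circ\varphi\,dm-\int f_l\,d\nu'\Big|<\epsilon
\]
for $l=1,2$.
\end{lemma}

\begin{proof}
Choose a bounded convex open set $W$, with $\overline W\subset\Omega$, that contains $\varphi_0(\overline\D)$ and the sets $L_M$ of all moves in the play. Let $\mathcal E$ be the family of extensions $(\varphi,Z)$ of $(\varphi_0,Z_0)$ with $\varphi(\overline\D)\subset W$ and $\max_{|\zeta|\le r}|\varphi-\varphi_0|<\epsilon$. Give the probability measures on $\overline W$ the weak topology, and let $\mathcal C$ be the closure of
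\[
\{(\varphi_*m,t):(\varphi,Z)\in\mathcal E,\ t\le N(\varphi,Z)\}.
\]
By induction on the number of steps, it suffices to prove the following. If $(\nu,t)\in\mathcal C$ and a step $(M,\sigma)$, with $M=(O,c,R)$ a move of the play, leads from $\nu$ to $\tilde\nu$, then
\begin{equation}\label{eq:claim}
(\tilde\nu,\ t+\gamma_M\sigma(O))\in\mathcal C .
\end{equation}

\emph{Reductions.} The measure $\sigma$ is a total variation limit of measures $\theta\nu$, where $0\le\theta\le1$ is continuous with compact support in $O$. As $\mathcal C$ is closed, we may assume $\sigma=\theta\nu$. For fixed $\theta$, the pair in \eqref{eq:claim} depends continuously on $(\nu,t)$. So we may assume $\nu=\varphi_*m$ and $t\le N(\varphi,Z)$ with $(\varphi,Z)\in\mathcal E$.

Put $U:=\{\zeta\in\T:\varphi(\zeta)\in O\}$. Cut $\T$ into short arcs $I$, and keep in each a closed subarc of measure $\int_I\theta\circ\varphi\,dm$ when this is positive. This shows that $(\theta\circ\varphi)m$ is a weak limit of restrictions $m|_E$, with $E\subset U$ compact. Hence we may finally assume $\sigma=\varphi_*(m|_E)$ for one such $E$.

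\emph{Construction.} Let $\delta>0$, and choose an open set $V\subset\T$ with $E\subset V\subset U$ and $m(V\setminus E)<\delta$. By the Weierstrass and Fej\'er--Riesz theorems, there is a nonzero polynomial $g$ with
\[
|g|\le1\text{ on }\T,\qquad |g|>1-\delta\text{ on }E,\qquad |g|<\delta\text{ on }\T\setminus V .
\]
Let $B$ be the finite Blaschke product with zero set $Z$. For $n\ge1$ and a number $\alpha_n\in\T$ chosen below, define
\[
h_n(\zeta):=1+\alpha_nR\,g(\zeta)B(\zeta)\zeta^n,\qquad \varphi_n:=c+(\varphi-c)h_n .
\]
Then $\varphi_n=\varphi$ on $Z\cup\{0\}$, and $\varphi_n\to\varphi$ locally uniformly in $\D$. On $V$, $\varphi_n$ takes values in $L_M$. On $\T\setminus V$, $|\varphi_n-\varphi|\le\delta R|\varphi-c|$. So $\varphi_n(\T)\subset W$ when $\delta$ is small, and then $\varphi_n(\overline\D)\subset W$ by convexity.

\emph{The count.} We have $\int_\T\log|1+\alpha b|\,dm(\alpha)=\log^+|b|$ for all $b\in\C$. By Fubini's theorem, the set of $\alpha_n$ for which
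\begin{equation}\label{eq:jensen}
\int\log|h_n|\,dm\ \ge\ \int\log^+(R|g|)\,dm\ \ge\ m(E)\log\big(R(1-\delta)\big)
\end{equation}
has positive measure. The rational function $gB\zeta^n$ has finitely many critical values, so we can choose such an $\alpha_n$ for which all zeros of $h_n$ are simple. Let $Y_n$ be the set of zeros in $\D$. It is disjoint from $Z\cup\{0\}$, it lies in $\{|\zeta|>1/2\}$ for large $n$, and $\varphi_n=c$ on it. Thus $(\varphi_n,Z\cup Y_n)\in\mathcal E$ for large $n$. By Jensen's formula, the left side of \eqref{eq:jensen} equals $\sum_{\zeta\in Y_n}\log(1/|\zeta|)$. Whether or not $c\in S$, it follows that
\[
N(\varphi_n,Z\cup Y_n)\ge t+\gamma_M\sigma(O)+\log(1-\delta).
\]

\emph{The law.} For continuous $F$ on $\T^2$, $\int F(\zeta,\alpha_n\zeta^n)\,dm\to\iint F\,dm\,dm$, as one checks on monomials. Hence the law of $\varphi_n$ converges to the image of $m\otimes m$ under
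\[
(\zeta,\tau)\mapsto\varphi(\zeta)+R\,|g(\zeta)|\,\tau\,(\varphi(\zeta)-c).
\]
As $\delta\to0$, $|g|$ tends in measure to the indicator of $E$, so this image tends to $\tilde\nu$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Main result}

We need one deep result, the Ohsawa--Takegoshi extension theorem. We quote it from \citet{Oh88}, in the case of extension from a point.

\begin{theorem}[Ohsawa--Takegoshi]\label{thm:OT}
Let $v$ be psh on a convex open set $\Omega\subset\C^d$, with $v(z_0)>-\infty$. There is a holomorphic $f$ on $\Omega$ with $f(z_0)=1$ and
\[
\int_\Omega|f|^2e^{-v}(1+|z-z_0|^2)^{-d-1}\le C_d\,e^{-v(z_0)},
\]
where $C_d$ depends only on $d$.
\end{theorem}

Let $u$ and $w$ be as in Lemma~\ref{lem:value}, with $u(z_0)>-\infty$, and take $v=2du$. The function $|z-s|^{-2d}$ is not integrable near $s$ in $\C^d$. So $f$ vanishes on a dense subset of $S$, and hence on $S$. As $u\le w$, we obtain a holomorphic $f$ with
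\begin{equation}\label{eq:f}
f=0\text{ on }S,\qquad f(z_0)=1,\qquad \int_\Omega\frac{|f|^2e^{-2dw}}{(1+|z-z_0|^2)^{d+1}}\le C_d\,e^{-2du(z_0)} .
\end{equation}

\begin{theorem}[A function or a disc]\label{thm:uniq}
Let $p\ge0$ be continuous and psh on $\Omega$. At least one of the following holds.
\begin{itemize}
\item[(a)] Some holomorphic $f\not\equiv0$ vanishes on $S$ and satisfies $\int_\Omega|f|^2e^{-Ap}(1+|z|^2)^{-d-1}<\infty$ for some $A>0$.
\item[(b)] Every $z_0\in\Omega$ is the center of an $S$-rich, $p$-bounded disc whose range is dense in $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose $(a)$ fails. By \eqref{eq:f}, for every $A>0$ the function $u$ that Lemma~\ref{lem:value} assigns to $w=Ap$ is identically $-\infty$.

Let $(a_j)_{j\ge1}$ be dense in $\Omega$. Start from the constant disc $\varphi_0\equiv z_0$ with $Z_0=\emptyset$. We construct marked discs $(\varphi_j,Z_j)$, each extending the previous one, such that with $\epsilon_j:=2^{-j}$:
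\begin{itemize}
\item[(i)] $|\varphi_j-\varphi_{j-1}|<\epsilon_j$ on $\{|\zeta|\le1-\epsilon_j\}$;
\item[(ii)] $N(\varphi_j,Z_j)\ge N(\varphi_{j-1},Z_{j-1})+1/2$;
\item[(iii)] $\int p\circ\varphi_j\,dm\le\int p\circ\varphi_{j-1}\,dm+3\epsilon_j$;
\item[(iv)] $|\varphi_j(\zeta)-a_j|<\epsilon_j$ for some $\zeta\in Z_j$.
\end{itemize}

Let $\nu$ be the law of $\varphi_{j-1}$. Lemma~\ref{lem:value}(b) with $w=p/\epsilon_j$ gives a play from $\nu$ to some $\nu_1$ that earns $G$, where
\[
G>2+\epsilon_j^{-1}\int p\,d\nu_1 .
\]
There is also a play from $\nu$ to some $\nu_2$ with $a_j\in\supp(\nu_2)$. Indeed, let $z\in\supp(\nu)$, let $v$ be a short vector, and let $O$ be a small ball about $z$. The move $(O,z-v,1)$ with $\sigma=\nu|_O$ puts $z+v$ into the support. Finitely many such steps along the segment from $z$ to $a_j$ reach $a_j$.

Mix the two plays as in \eqref{eq:mix}. Take $t_1:=1/G<1/2$, and take $0<t_2\le1/2$ so small that $t_2\int p\,d\nu_2\le\epsilon_j$. The mixed play earns $1$ and ends at a measure $\nu'$ with
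\[
\int p\,d\nu'\le\int p\,d\nu+2\epsilon_j,\qquad a_j\in\supp(\nu').
\]
Apply Lemma~\ref{lem:disc} with $r=1-\epsilon_j$, $f_1=p$, $f_2(z)=\max\{0,\epsilon_j-|z-a_j|\}$ and a sufficiently small $\epsilon$. We obtain an extension that satisfies (i)--(iii) and $\int f_2\circ\varphi_j\,dm>0$. Some point of $\T$, and hence some $\zeta$ with $1/2<|\zeta|<1$, is then mapped to within $\epsilon_j$ of $a_j$. Adding $\zeta$ to $Z_j$ gives (iv).

By (i), $\varphi_j$ converges locally uniformly to a holomorphic $\varphi:\D\to\overline\Omega$. It agrees with $\varphi_j$ on $Z_j\cup\{0\}$. Since $\varphi(0)=z_0\in\Omega$ and $\Omega$ is convex, the maximum principle for supporting linear functionals gives $\varphi(\D)\subset\Omega$. The range is dense by (iv). The disc is $S$-rich by (ii), because $\log(1/|\zeta|)\le2(1-|\zeta|)$ for $1/2<|\zeta|<1$. Finally, $p\circ\varphi_j$ is subharmonic, so (iii) gives
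\[
\int p(\varphi_j(r\zeta))\,dm\le\int p\circ\varphi_j\,dm\le p(z_0)+3\qquad(r<1).
\]
Letting $j\to\infty$ shows that $\varphi$ is $p$-bounded.
\end{proof}

\begin{remark}
Let $\mathcal A_p$ be the algebra of holomorphic functions on $\Omega$ with $|f|\le Ce^{Ap}$ for some $A$ and $C$. Assume the conditions of \citet{Ho67}: for some constant $b$ and all $z\in\Omega$, $\log(1+|z|)\le b(1+p(z))$, the ball of radius $e^{-b(1+p(z))}$ about $z$ lies in $\Omega$, and $p\le b(1+p(z))$ on that ball. Then the function in $(a)$ belongs to $\mathcal A_p$, by the mean value inequality. Together with \eqref{eq:nev}, this shows that \emph{$S$ is a uniqueness set for $\mathcal A_p$ if and only if there is a nondegenerate, $S$-rich, $p$-bounded disc.} Examples are the entire functions of exponential type and the functions of polynomial growth in a ball or polydisc.
\end{remark}

\section{Characterization of Universal Kernels}\label{sec:kernels}

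We now return to the kernel \eqref{eq:k} and its spectrum $S$. Below, $\chi$ is a smooth probability density supported in $\epsilon\mathbb B$. Integration by parts gives, for every $n$,
\begin{equation}\label{eq:chi}
|\hat\chi(z)|\le C_n(1+|z|)^{-n}e^{\epsilon|\im z|},\qquad z\in\C^d .
\end{equation}

\subsection{Main results}

\begin{theorem}[Translation invariant kernels on $\R^d$]\label{thm:main}
Let $1<q\le\infty$ and $p(z):=|\im z|^{q'}$. The following are equivalent.
\begin{itemize}
\item[(a)] The embedding \eqref{eq:emb} is injective on $M_q$. For $q=\infty$, this says that $k$ is cc-universal.
\item[(b)] $k$ is characteristic to the probability measures in $M_q$, that is, \eqref{eq:emb} is injective on them.
\item[(c)] There is a nondegenerate, $S$-rich, $p$-bounded disc in $\C^d$.
\item[(d)] Every $\omega\in\R^d$ is the center of an $S$-rich, $p$-bounded disc in $\C^d$.
\end{itemize}
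\end{theorem}

\begin{proof}
$(a)\Leftrightarrow(b)$: One direction is trivial. Suppose $0\ne\mu\in M_q$ has zero embedding. Subtract from $\mu$ a nontrivial translate of it. The difference is nonzero, lies in $M_q$, has total mass zero, and has zero embedding by \eqref{eq:null}. Its normalized positive and negative parts violate $(b)$.

$(c)\Rightarrow(a)$ and $(d)\Rightarrow(a)$: Let $\mu\in M_q$ with $\hat\mu=0$ on $S$. The function $\hat\mu$ is entire, and
\[
|\hat\mu(z)|\le\int e^{|x|\,|\im z|}\,d|\mu|(x)\le Ce^{Ap(z)},
\]
by Young's inequality if $q<\infty$ and directly if $q=\infty$. By \eqref{eq:nev}, $\hat\mu$ vanishes on the range of every $S$-rich, $p$-bounded disc. Under either hypothesis, $\hat\mu=0$ on $\R^d$, so $\mu=0$.

$(a)\Rightarrow(c),(d)$: By Theorem~\ref{thm:uniq} with $\Omega=\C^d$, it suffices to exclude its first alternative. Suppose $f$ is as in that alternative. The mean value inequality on unit balls gives $|f(z)|\le C(1+|z|)^{d+1}e^{A_1p(z)}$. By \eqref{eq:chi}, the nonzero function $F:=f\hat\chi$ satisfies $|F(z)|\le C(1+|z|)^{-d-1}e^{A_2p(z)}$. Lemma~\ref{lem:PW} in Appendix A shows that $F=\hat g$, where
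\[
|g(x)|\le C\inf_{t\ge0}\exp\big(A_2t^{q'}-t|x|\big).
\]
If $q=\infty$, then $g$ vanishes for $|x|>A_2$. If $q<\infty$, then $|g(x)|\le Ce^{-c|x|^q}$ with $c>0$. The real or the imaginary part of $g(x)\,dx$ is therefore a nonzero element of $M_q$ with zero embedding, contrary to $(a)$.
\end{proof}

For $q=\infty$, the $p$-bounded discs are exactly the maps \eqref{eq:herglotz}, because a harmonic function has bounded $L^1$ means if and only if it is the Poisson integral of a finite measure. This gives the statement in the introduction. The criterion can also be written in terms of matrices.

\begin{corollary}[Matrix form]\label{cor:pick}
$k$ is cc-universal if and only if for every $\omega_0\in\R^d$ there are $\omega_1,\omega_2,\ldots\in S$, distinct $\zeta_0=0,\zeta_1,\zeta_2,\ldots\in\D$ with $\sum_j(1-|\zeta_j|)=\infty$, and $\eta_0,\eta_1,\ldots\in\C$, such that the $2d$ matrices
\[
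\left[\frac{\eta_j+\overline{\eta_n}\pm i\,(\omega_{j,l}-\omega_{n,l})}{1-\zeta_j\overline{\zeta_n}}\right]_{j,n\ge0},\qquad l=1,\dots,d,
\]
are positive semidefinite.
\end{corollary}

\begin{proof}
By Pick's theorem \citep[Chapter I]{Ga81} and normal families, positivity holds if and only if there are holomorphic $F_l^\pm$ on $\D$ with $\re F_l^\pm\ge0$ and $F^\pm_l(\zeta_j)=\eta_j\pm i\omega_{j,l}$ for all $j$.

($\Leftarrow$) Put $\varphi_l:=(F_l^+-F_l^-)/2i$. Then $\varphi(\zeta_j)=\omega_j$ and $|\im\varphi_l|\le\re(F_l^++F_l^-)/2$, so Theorem~\ref{thm:main}(d) holds.

($\Rightarrow$) Take $\varphi$ from Theorem~\ref{thm:main}(d), centered at $\omega_0$. Choose distinct nonzero $\zeta_1,\zeta_2,\ldots\in\varphi^{-1}(S)$ with $\sum_j(1-|\zeta_j|)=\infty$. The subharmonic function $|\im\varphi|$ has bounded means, so it is majorized by $\re\eta$ for some holomorphic $\eta$. Put $\omega_j:=\varphi(\zeta_j)$, $\eta_j:=\eta(\zeta_j)$ and $F_l^\pm:=\eta\pm i\varphi_l$.
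\end{proof}

\begin{proposition}[Exponential tails]\label{pro:exp}
The embedding \eqref{eq:emb} is injective on $M_1$ if and only if, for every $r>0$, the tube $\Omega_r:=\{|\im z|<r\}$ contains a nondegenerate $S$-rich disc.
\end{proposition}

\begin{proof}
($\Leftarrow$) For $\mu\in M_1$, $\hat\mu$ is bounded and holomorphic on some $\Omega_r$. Apply \eqref{eq:nev} with $p=0$.

($\Rightarrow$) Suppose $\Omega_r$ contains no such disc. Theorem~\ref{thm:uniq} with $p=0$ gives $f\not\equiv0$ vanishing on $S$, and $|f(z)|\le C(1+|z|)^{d+1}$ on $\Omega_{r/2}$ by the mean value inequality. By Lemma~\ref{lem:PW}, $f\hat\chi=\hat g$ with $|g(x)|\le Ce^{-r|x|/2}$. So \eqref{eq:emb} is not injective on $M_1$.
\end{proof}

\begin{example}\label{ex:power}
Let $a_1,\dots,a_d>0$ and $S=\{\pm(n^{a_1},\dots,n^{a_d}):n\ge1\}$. Then \emph{$k$ is cc-universal if and only if all $a_l<1$ and $a_1,\dots,a_d$ are linearly independent over $\mathbb Q$.}

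For sufficiency, put $\xi:=(1+\zeta)/(1-\zeta)$ and $\varphi:=(\xi^{a_1},\dots,\xi^{a_d})$. Since $|\xi^a|\le\re(\xi^a)/\cos(\pi a/2)$ for $0<a<1$, the means of $|\im\varphi|$ are bounded. The disc meets $S$ at $\zeta_n=(n-1)/(n+1)$, so it is $S$-rich. For entire $f\not\equiv0$, the exponents in the expansion of $f(t^{a_1},\dots,t^{a_d})$ are distinct, and the lowest nonzero term dominates as $t\downarrow0$. So $\varphi$ is nondegenerate.

For necessity, we list transforms of compactly supported measures that vanish on $S$. If $a_l=1$, take $\sin(\pi\omega_l)$. If $a_l>1$, take $\prod_n\cos(\pi\omega_l/(2n^{a_l}))$. If $\alpha^Ta=\beta^Ta$ for multi-indices $\alpha\ne\beta$, take $(\omega^{2\alpha}-\omega^{2\beta})\hat\chi(\omega)$.

Thus, in every dimension, a spectrum with $O(r^{1+\epsilon})$ points in the ball of radius $r$ can give a cc-universal kernel, whereas the spectrum $\mathbb Z\times\R^{d-1}$ does not.
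\end{example}

\begin{remark}\label{rem:main}
(a) The proofs show that $k$ is cc-universal exactly when the recursion \eqref{eq:rec}, started from $A|\im z|$, tends to $-\infty$ everywhere for every $A>0$. The recursion uses only averages over circles in complex lines.

(b) For $d\ge2$, no criterion can be invariant under smooth deformations close to the identity. In the plane, the spectrum $\{0\}\cup\{\pm(1/n,0):n\ge1\}$ does not give a cc-universal kernel, as it lies on a line. The spectrum $\{0\}\cup\{\pm(1/n,\epsilon e^{-n}):n\ge1\}$ does. Indeed, write an entire $f\not\equiv0$ as $\omega_2^jg$ with $g(\cdot,0)\not\equiv0$. Then $g(1/n,\epsilon e^{-n})=g(1/n,0)+O(e^{-n})\ne0$ for large $n$. The two sets differ by the $C^\infty$ diffeomorphism that adds $\epsilon\operatorname{sgn}(\omega_1)e^{-1/|\omega_1|}$ to $\omega_2$. For $d>2$, take their products with $\R^{d-2}$.
\end{remark}

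\subsection{Approximation error and the radius of universality}

Let $S\subset\R^d$ be arbitrary, and let $K\subset\R^d$ be compact and convex, with support function $h_K(y):=\max_{x\in K}x^Ty$. For $\omega\in\R^d$, let $\Delta^S_K(\omega)$ be the distance, in the uniform norm on $K$, from $e^{-i\omega^Tx}$ to the span of $\{e^{-is^Tx}:s\in S\}$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
\Delta^S_K(\omega)=\sup\{|\hat\mu(\omega)|:\mu\text{ a complex measure on }K,\ \|\mu\|\le1,\ \hat\mu=0\text{ on }S\}.
\end{equation}
When $S$ is the spectrum of $k$, this is also the distance to the complexified RKHS, by \eqref{eq:null}. Define
\[
J_K(\omega):=\sup\Big\{N(\varphi,Z)-\int h_K(\im\varphi)\,dm\Big\}\in[0,\infty],
\]
where the supremum runs over marked discs in $\C^d$ with $\varphi(0)=\omega$.

\begin{theorem}[Approximation error]\label{thm:error}
For each $\epsilon>0$ there is $c>0$, depending only on $d$, $K$ and $\epsilon$, such that for all $S\subset\R^d$ and $\omega\in\R^d$,
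\[
\Delta^S_K(\omega)\le e^{-J_K(\omega)}\qquad\text{and}\qquad\Delta^S_{dK+\epsilon\mathbb B}(\omega)\ge c\,e^{-dJ_K(\omega)} .
\]
\end{theorem}

\begin{proof}
Let $\mu$ be as in \eqref{eq:dual}, so that $|\hat\mu(z)|\le e^{h_K(\im z)}$. For a marked disc centered at $\omega$, Jensen's formula for $\hat\mu\circ\varphi$ gives $\log|\hat\mu(\omega)|+N(\varphi,Z)\le\int h_K(\im\varphi)\,dm$. This is the first inequality.

For the second, assume $J:=J_K(\omega)<\infty$. Let $u$ be given by Lemma~\ref{lem:value} with $w(z)=h_K(\im z)$. Lemma~\ref{lem:disc}, applied to the constant disc at $\omega$, shows that every play from $\delta_\omega$ satisfies $\int w\,d\nu'-G\ge-J$. Hence $u(\omega)\ge-J$ by Lemma~\ref{lem:value}(b). Take $f$ from \eqref{eq:f} with $z_0=\omega$. As $h_K$ is Lipschitz, the mean value inequality gives
\[
|f(z)|\le Ce^{dJ}(1+|z-\omega|)^{d+1}e^{d\,h_K(\im z)},
\]
with $C$ depending only on $d$ and $K$. Apply Lemma~\ref{lem:PW} to $F(z):=f(z)\hat\chi(z-\omega)$. We get $F=\hat g$ with
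\[
|g(x)|\le C'e^{dJ}\inf_{y\in\R^d}\exp\big(d\,h_K(y)+\epsilon|y|-x^Ty\big),
\]
where $C'$ depends only on $d$, $K$ and $\epsilon$. So $g$ vanishes outside $dK+\epsilon\mathbb B$, and $\|g\|_{L^1}\le C''e^{dJ}$. Since $\hat g(\omega)=1$ and $\hat g=0$ on $S$, the claim follows from \eqref{eq:dual}.
\end{proof}

In particular, even when $k$ is not cc-universal, its RKHS approximates $e^{-i\omega^Tx}$ on all compact sets exactly when $J_K(\omega)=\infty$ for every $K$. For $0\in K^\circ$, define
\[
\varrho_K:=\sup\{t>0:k\text{ is c-universal on }tK\},\qquad D_K:=\sup\{t>0:J_{tK}\equiv\infty\},
\]
with $\sup\emptyset:=0$.

\begin{corollary}[Radius of universality]\label{cor:radius}
$D_K\le\varrho_K\le d\,D_K$. For every $d$, the factor $d$ is best possible.
\end{corollary}

\begin{proof}
If $J_{tK}\equiv\infty$, then $\Delta^S_{tK}\equiv0$, so $k$ is c-universal on $tK$ by \eqref{eq:dual}. Otherwise, Theorem~\ref{thm:error} shows that $k$ is not c-universal on $dtK+\epsilon\mathbb B$ for any $\epsilon>0$. This proves the inequalities.

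Take $S=\mathbb Z^d$ and $K=[-1,1]^d$, so that $\varrho_K=\pi$. The function $F(z)=\prod_l\sin(\pi z_l)$ vanishes to order $d$ on $S$, and $|F(z)|\le e^{\pi h_K(\im z)}$. Jensen's formula gives $d\,J_{(\pi/d)K}(\omega)\le-\log|F(\omega)|$. Thus $D_K\le\pi/d$.
\end{proof}

For $d=1$ the two bounds coincide. So for discrete $S$, the theorem of \citet{BM67} identifies $D_{[-1,1]}/\pi$ with their density.

\subsection{Pruning the spectrum}

On the torus, deleting a single pair of frequencies destroys universality \citep[Proposition 14]{SFL10}. The next result shows that cc-universality is much more stable. Its statement involves no discs, but its proof uses the necessity part of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:prune}
Let $k$ be cc-universal with spectrum $S$. Let $T$ be a random subset of $S$, with arbitrary dependence, such that $\mathbb P(s\in T)\ge\theta$ for all $s\in S$. With probability at least $\theta$, every kernel \eqref{eq:k} whose spectrum contains $T$ is cc-universal.
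\end{corollary}

\begin{proof}
Take $\varphi$ from Theorem~\ref{thm:main}(c), and distinct $\zeta_j\in\varphi^{-1}(S)$ with $\sum_j(1-|\zeta_j|)=\infty$. Put $X:=\sum_j(1-|\zeta_j|)\mathbf 1\{\varphi(\zeta_j)\in T\}$. On $\{X=\infty\}$ the disc is $T$-rich, so it suffices to show that $\mathbb P(X=\infty)\ge\theta$. Otherwise, some event $E=\{X\le L\}$ has $\mathbb P(E)>1-\theta$. Then
\[
L\ge\mathbb E[X\mathbf 1_E]\ge\big(\theta+\mathbb P(E)-1\big)\sum_j(1-|\zeta_j|)=\infty,
\]
a contradiction.
\end{proof}

The bound $\theta$ is attained by keeping all of $S$ with probability $\theta$ and nothing otherwise.

\subsection{Power series kernels}

Let $k(x,y)=\sum_{\alpha\in I}a_\alpha x^\alpha y^\alpha$ converge everywhere, with $I\subset\{0,1,2,\dots\}^d$ and $a_\alpha>0$. The Taylor kernels of \citet[Corollary 18]{SFL10} contain every multi-index. General $I$ leads to a multivariate M\"untz problem.

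\begin{corollary}\label{cor:taylor}
This kernel is cc-universal on $(0,\infty)^d$ if and only if there is a nondegenerate, $I$-rich, $|\re z|$-bounded disc in $\C^d$.
\end{corollary}

\begin{proof}
A compactly supported $\mu$ has zero embedding if and only if $\int x^\alpha d\mu=0$ for all $\alpha\in I$. Let $\lambda$ be the image of $\mu$ under the coordinatewise logarithm. The condition then says that $\hat\lambda=0$ on $iI$, and it passes to the real and imaginary parts of a complex measure. The proof of $(a)\Leftrightarrow(c)$ in Theorem~\ref{thm:main} therefore applies with $q=\infty$ and $S=iI\subset\C^d$. Multiplying the disc by $-i$ gives the stated form.
\end{proof}

For $d=1$, the disc $(1+\zeta)/(1-\zeta)$ yields M\"untz's condition $\sum_{\alpha\in I}(1+\alpha)^{-1}=\infty$.

\section{Conclusions \& Discussion}

We have characterized the translation invariant kernels on $\R^d$ that are universal on every compact set, with no restriction on the dimension or the spectrum. The measure embedding viewpoint shows that non-universality always has a witness, namely a measure with zero embedding. Theorem~\ref{thm:main} shows that universality always has one too, namely a single analytic disc. The Hardy class of the disc is dual to the tails of the measures that the kernel distinguishes.

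The results have two limits. First, the criterion is not a closed formula, and finding a disc for a given spectrum can be hard. Remark~\ref{rem:main}(b) shows that counting points cannot replace it when $d\ge2$. Second, c-universality on a fixed convex body is determined only up to dilation by $d$. Corollary~\ref{cor:radius} shows that the quantity $D_K$ cannot do better, so an exact formula for $\varrho_K$ would need more information than the number of times a curve meets the spectrum.

\appendix
\section*{Appendix A. Supplementary Results}

\begin{lemma}\label{lem:PW}
Let $Y$ be $\R^d$ or an open ball about $0$. Let $F$ be holomorphic on $\R^d+iY$, with
\[
|F(\omega+iy)|\le C_0(1+|\omega-\omega_0|)^{-d-1}e^{h(y)}
\]
for some $\omega_0\in\R^d$ and some locally bounded $h$. Then $F=\hat g$ on $\R^d$, where $g$ is continuous and
\[
|g(x)|\le C_d\,C_0\inf_{y\in Y}e^{h(y)-x^Ty}.
\]
If $g$ has compact support, then $F=\hat g$ on all of $\R^d+iY$.
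\end{lemma}

\begin{proof}
Put $g(x):=(2\pi)^{-d}\int_{\R^d}F(\omega)e^{i\omega^Tx}d\omega$. By Cauchy's theorem in the direction of $y$, the domain of integration can be moved to $\R^d+iy$. This gives the bound. In particular $g$ decays exponentially, so Fourier inversion gives $\hat g=F$ on $\R^d$. The last claim follows from the identity theorem.
\end{proof}

\end{document}
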